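# AN ELEMENTARY PROOF OF THE RATE OF CONVERGENCE OF HERMITE SERIES DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

> A probability density $f$ with $(x-D)^r f\in L^2$ is estimated from $n$ i.i.d. observations by a Hermite series whose length has exact order $n^{1/r}$. Walter showed that, for integers $0\le p<r$, the mean integrated square error of the $p$th derivative is $O(n^{p/r+5/(6r)-1})$. A short proof is given which also lowers $5/6$ to $1/2$. It uses only the orthonormality and completeness of the Hermite functions and their two recurrence formulae; a telescoping sum replaces the asymptotic estimates. Bounds for the characteristic function and for the uniform error follow under the same hypotheses.

*AMS subject classification.* 62G07.
*Key words and phrases.* Hermite series, density derivatives, mean integrated square error.

**1. Introduction.** Schwartz [8] estimated a density $f$ on the line by truncating its expansion in the Hermite functions $h_j$ at an index $q$ and replacing the coefficients by sample means. Walter [10] (see also [11]) sharpened Schwartz's bound on the mean integrated square error (MISE) and extended it to derivatives. His main theorem states that if $(x-D)^r f\in L^2$, $0\le p<r$, and $q$ has order $n^{1/r}$, then the MISE of the $p$th derivative is $O(n^{p/r+5/(6r)-1})$.

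The hard part of his proof is the inequality $|h_j(x)|\le C(j+1)^{-1/12}$, quoted from Szegő [9]. It rests on the asymptotic behavior of $h_j$ near its turning points. Greblicki and Pawlak [4] obtained faster rates from a moment condition and further inequalities of this kind. The estimate has since been studied on Sobolev–Hermite classes by Belomestny, Comte and Genon-Catalot [1], and minimax rates for derivatives were found by Comte, Duval and Sacko [2].

No bound on an individual $h_j$ is needed, since the variance is controlled by $\sum_{j\le q}h_j^2$. This sum is known to be $O(q^{1/2})$ uniformly on the line, a fact used in statistics by Comte and Lacour [3]. It can be proved by summing pointwise asymptotic estimates or, more briefly, from Mehler's formula, as in Mhaskar [6]. We shall use neither. The derivative of the sum telescopes to a single product, and Schwarz's inequality then gives the bound. A second inequality, obtained from the same recurrence formulae, treats the derivatives of the random error and of the bias together, so that no cross products arise.

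The ingredients are known in other settings. The telescoping identity is used in random matrix theory; see Haagerup and Thorbjørnsen [5]. The second inequality is a form of the usual estimate for products of creation and annihilation operators ([7], Appendix to Section V.3), and a related lemma appears in [2]. The passage from the hypothesis on $f$ to its coefficients is that of [8] and [10]. The contribution of this note is to combine them into a proof of Walter's theorem with explicit constants and with no asymptotics, generating functions or moment conditions.

Section 2 proves the two inequalities, and Section 3 deduces the theorem. The remaining sections, which the main proof does not need, recover the other results of [10]: those on the characteristic function in Section 4, on the uniform error and compact support in Section 5, and on several variables in Section 6.

**2. Two inequalities for Hermite functions.** Throughout, $\|\cdot\|$ is the norm of $L^2(-\infty,\infty)$, and $D=d/dx$ is taken in the sense of tempered distributions. With $H_j$ the Hermite polynomials, the functions

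$$h_j(x)=(2^j j!\,\pi^{1/2})^{-1/2}H_j(x)e^{-x^2/2},\qquad j=0,1,\dots,$$

are orthonormal. They are also complete: a function $g\in L^1+L^2$ with $\int gh_j=0$ for all $j$ vanishes almost everywhere. (As usual, the Fourier transform of $ge^{-x^2/2}$ is entire and all its derivatives vanish at the origin.)

Put $A=x-D$ and $B=x+D$, so that $2D=B-A$. The formulae $H_{j+1}=2xH_j-H_j'$ and $H_j'=2jH_{j-1}$ ([9], (5.5.10)) become

$$Ah_j=(2j+2)^{1/2}h_{j+1},\qquad Bh_j=(2j)^{1/2}h_{j-1},\tag{1}$$

where functions with negative index are zero.

The first inequality comes from multiplying $2Dh_j=Bh_j-Ah_j$ by $h_j$:

$$D(h_j^2)=(2j)^{1/2}h_{j-1}h_j-(2j+2)^{1/2}h_jh_{j+1}.$$

On summing over $0\le j\le q$, only $-(2q+2)^{1/2}h_qh_{q+1}$ remains on the right. Integration from $x$ to $\infty$ and Schwarz's inequality give, for every $x$,

$$\sum_{j=0}^q h_j^2(x)=(2q+2)^{1/2}\int_x^\infty h_qh_{q+1}\le(2q+2)^{1/2}.\tag{2}$$

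For the second inequality let

$$w_p(j)=(2j+2)(2j+4)\cdots(2j+2p),\qquad w_0(j)=1 .$$

We claim that if $g=\sum c_jh_j$ and $\sum w_p(j)c_j^2<\infty$, then $D^pg\in L^2$ and

$$\|D^pg\|^2\le\sum_{j=0}^\infty w_p(j)c_j^2.\tag{3}$$

Suppose first that $g$ is a finite sum. The operator $D^p=2^{-p}(B-A)^p$ is the average of $2^p$ operators $\pm W$, where $W$ is a product of $p$ factors, each equal to $A$ or $B$. By (1), $Wh_j=\lambda_jh_{j+s}$, with a shift $s$ that does not depend on $j$. The $k$th factor to act meets an index at most $j+k-1$, and so multiplies by at most $(2j+2k)^{1/2}$. Hence $\lambda_j^2\le w_p(j)$, and orthonormality gives $\|Wg\|^2\le\sum w_p(j)c_j^2$. The triangle inequality now yields (3).

For an infinite sum, apply this to differences of the partial sums $g_N$. It shows that $D^pg_N$ converges in $L^2$. The limit is $D^pg$ because $g_N\to g$ in $L^2$, and (3) passes to the limit.

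**3. The MISE of the estimate and of its derivatives.** Let $X_1,\dots,X_n$ be independent with density $f$, and let $a_j=\int fh_j$. For an integer $q\ge0$ the estimate is

$$\hat f_n=\sum_{j=0}^q\hat a_{jn}h_j,\qquad \hat a_{jn}=\frac1n\sum_{i=1}^n h_j(X_i).\tag{4}$$

Write $Q=2q+2$. Since $\hat a_{jn}$ is a sample mean with expectation $a_j$, inequality (2) gives

$$\sum_{j=0}^qE(\hat a_{jn}-a_j)^2\le\frac1n\,E\sum_{j=0}^qh_j^2(X_1)\le\frac{Q^{1/2}}n.\tag{5}$$

THEOREM 1. *Let $f$ be a density with $M=\|(x-D)^rf\|^2<\infty$ for some integer $r\ge1$. Then for all integers $n\ge1$, $q\ge0$ and $0\le p\le r$, the estimate* (4) *satisfies*

$$E\|D^p(\hat f_n-f)\|^2\le\frac{p!\,Q^{p+1/2}}n+MQ^{p-r}.\tag{6}$$

*In particular, if $p<r$ and $q=q(n)$ has exact order $n^{1/r}$, then*

$$E\int|\hat f_n^{(p)}-f^{(p)}|^2=O(n^{p/r+1/(2r)-1}),\tag{7}$$

*and so the MISE is $O(n^{p/r+5/(6r)-1})$.*

To prove this, note that $B$ is the transpose of $A$, so that by (1)

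$$\int(A^rf)\,h_{j+r}=\int f\,B^rh_{j+r}=w_r(j)^{1/2}a_j .$$

By Bessel's inequality,

$$\sum_{j=0}^\infty w_r(j)a_j^2\le M.\tag{8}$$

Thus $\sum a_jh_j$ converges in $L^2$, and by completeness its sum is $f$. Comparing factors, we have $w_p(j)\le p!\,Q^p$ for $j\le q$, and $w_p(j)\le Q^{p-r}w_r(j)$ for $j>q$. Now apply (3) to $g=\hat f_n-f$ and use (5) and (8):

$$
\begin{aligned}
E\|D^p(\hat f_n-f)\|^2
&\le\sum_{j\le q}w_p(j)\,E(\hat a_{jn}-a_j)^2+\sum_{j>q}w_p(j)a_j^2\\
&\le p!\,Q^p\,\frac{Q^{1/2}}n+Q^{p-r}M.
\end{aligned}\tag{9}
$$

This is (6). When $q$ has exact order $n^{1/r}$, its two terms are $O(n^{p/r+1/(2r)-1})$ and $O(n^{p/r-1})$. This gives (7) and completes the proof.

REMARK 1. The last assertion is Theorem 1 of [10]. The condition there is written $q(n)=O(n^{1/r})$, but exact order is meant: the lower bound on $q(n)$ is used in formula (14) of that paper. Some lower bound is necessary. For $p=0$ the MISE is at least $\sum_{j>q}a_j^2$. Unless $f$ is a finite Hermite sum, this can be made to tend to zero as slowly as we please by letting $q(n)$ grow slowly.

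REMARK 2. The two terms of (6) balance when $q$ has exact order $n^{2/(2r+1)}$. The MISE is then $O(n^{-2(r-p)/(2r+1)})$, the rate obtained in [2].

**4. The MISE of the estimated characteristic function.** Let $\varphi(\omega)=\int e^{i\omega x}f(x)\,dx$, and let $\hat\varphi_n$ be the same transform of $\hat f_n$.

COROLLARY 1. *For $f$, $r$, $p$, $q$ and $n$ as in* (6), *$E\|D^p(\hat\varphi_n-\varphi)\|^2$ is at most $2\pi$ times the right side of* (6).

Indeed, Plancherel's theorem gives $\|D^p(\hat\varphi_n-\varphi)\|^2=2\pi\|x^p(\hat f_n-f)\|^2$. Since $2x=B+A$, the proof of (3), and hence of (9), holds with $x^p$ in place of $D^p$.

**5. The uniform error and densities with compact support.** If $u$ and $Du$ are real and belong to $L^2$, then the continuous version of $u$ vanishes at infinity and

$$u^2(x)=\int_{-\infty}^x u\,Du-\int_x^\infty u\,Du\le\|u\|\,\|Du\|.\tag{10}$$

This familiar inequality turns (6) into a uniform bound.

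THEOREM 2. *Let $f$, $r$ and $M$ be as in Theorem* 1, *and let $0\le p<r$. Then $f^{(p)}$ has a continuous version, and*

$$E\sup_x|\hat f_n^{(p)}(x)-f^{(p)}(x)|^2\le(p+1)^{1/2}\Big(\frac{p!\,Q^{p+1}}n+MQ^{p-r+1/2}\Big).$$

*If $q(n)$ has exact order $n^{1/r}$, the right side is $O(n^{p/r+1/r-1})$, which tends to zero when $p<r-1$.*

To see this, denote the right side of (6) by $R_p$, and take $u=D^p(\hat f_n-f)$ in (10). By Schwarz's inequality the expected supremum is at most $(R_pR_{p+1})^{1/2}$. Since $R_{p+1}\le(p+1)QR_p$, the theorem follows.

REMARK 3. Suppose that $f$ has compact support and $D^rf\in L^2$. Its derivatives of lower order are then continuous with compact support, so $(x-D)^rf\in L^2$. Hence (7) contains Theorem 2 of [10], and Theorem 2 above contains Theorem 3 of [10]. In the latter case the supremum now extends over the whole line and stands inside the expectation.

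**6. Several variables.** Let $f$ be a density on $\mathbb R^m$, and let $j,p,q,r$ be multi-indices with $0\le p_i<r_i$. Define $h_j$, $w_p(j)$, $D^p$ and $A^r$ as products over the coordinates, and suppose that $M=\|A^rf\|^2<\infty$. In (4), sum over the box $j_i\le q_i$, and put $Q_i=2q_i+2$.

The sum in (2) factors, and so is at most $\prod Q_i^{1/2}$. The proofs of (3) and (8) are unchanged, the shift $s$ now being a vector. An index outside the box has $j_i>q_i$ for some $i$, and then $w_p(j)\le Q_i^{p_i-r_i}w_r(j)$. Thus (9) becomes

$$E\|D^p(\hat f_n-f)\|^2\le\frac1n\prod_{i=1}^m p_i!\,Q_i^{p_i+1/2}+M\max_i Q_i^{p_i-r_i}.$$

If each $q_i$ has exact order $n^{1/r_i}$, this is $O\big(n^{-1+\sum_i(p_i+1/2)/r_i}\big)$. This is the multivariate MISE bound of [10] with $1/2$ in place of $5/6$. It tends to zero when $\sum_i(p_i+1/2)/r_i<1$.
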